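# An Extremal Principle for Whole Infinite Collections of Sets and Corson's Property (C)

Claude

*Autonomous unpublished manuscript*

**Abstract** The extended extremal principle of Kruger and López tests an infinite collection of sets on its finite subcollections. This article treats weaker stationarity properties, in which small translations need only destroy the intersection of the whole collection. For closed sets in a Banach space with Corson's property (C), such stationarity yields countably many unit normals, at most one to each set, whose weak\* closed convex hull contains an element of any prescribed small norm or less. Clarke normals can be used in general, and Fréchet normals if the space is Asplund. Property (C) is necessary for this conclusion. When each set is examined at its own scale, the primal regularity constant equals the dual Fréchet one for all collections of closed sets if and only if the space is Asplund and has property (C). An example in $c_0$ shows that individual scales are needed for this equality. In spaces with property (C), we also obtain an intersection rule covering all Fréchet normals to an arbitrary intersection of closed sets.

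**Keywords** normal cone · extremality · stationarity · regularity · extremal principle · Asplund space · property (C)

**Mathematics Subject Classification** 49J52 · 49J53 · 49K27 · 46B26

## 1 Introduction

The *extremal principle* [1–3] provides generalized separation of finitely many closed sets that can be pulled apart by arbitrarily small translations. With Fréchet normals, it holds exactly in Asplund spaces [2]. Kruger [4] showed that its conclusion is equivalent to a primal property, now called *approximate stationarity*. Refinements for finite collections can be found in [5–8].

Kruger and López [9] extended this equivalence to arbitrary index sets, together with the equality of the corresponding primal and dual constants. Their primal property requires a *finite* subcollection to lose its intersection. The rated extremal principle [10] is also based on finite subcollections. This requirement is a real restriction. The coordinate hyperplanes of $c_0$ can be pulled apart by uniformly small translations, although they form a uniformly regular collection in the sense of [9].

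Whole collections have been studied in several settings. The extremal principles in [11, 12] concern countable and measurable families in finite dimensions under a nonoverlapping condition. For linear inequality systems in Banach spaces, the Lipschitz modulus is computed in [13] from a weak\* closed convex hull of the data. That formula is the model for our dual constant.

For nonconvex data in Asplund spaces, the closest results are the fuzzy rules for suprema and intersections of Mordukhovich and Nghia [14] and Pérez-Aros [15]. In their general fuzzy estimates, a weak\* neighbourhood of zero is given first, and the subgradients or normals depend on it. Separation conditions of this form do not characterize stationarity. For example, the pair $\{0\},X$ is uniformly regular, but if $\dim X=\infty$, every weak\* neighbourhood of zero contains a unit normal to $\{0\}$.

We show that the normals can be chosen *before* the weak\* closure is taken, with at most one normal to each set. Countably many normals suffice for all collections of closed sets precisely when the space has property (C) of Corson [16, 17]. This class includes all separable and all weakly compactly generated spaces. If the space is also Asplund, the resulting Fréchet condition is necessary and sufficient for a multiscale form of approximate stationarity, and the primal and dual constants coincide. This covers nonreflexive spaces such as $c_0(\Gamma)$, as well as all spaces with separable dual. No convexity, compactness or nonoverlapping assumption is made, and the index set is arbitrary.

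The proof has two main steps. A gliding hump argument, valid in every Banach space, gives separation by finitely many normals and a residual term. Property (C) then allows us to generate the residual term by normals to distinct sets. The second step adapts to convex sets Šapirovskiĭ's free sequence argument for the $\pi$-character of compact spaces [18].

Section 2 contains the definitions and the qualitative form of the main result. Section 3 prepares estimates for finite collections. The main theorems and examples are in Section 4, and the intersection rule is in Section 5.

## 2 Preliminaries

Throughout, $X$ is a real Banach space. The closed unit balls of $X$ and $X^*$ are $\mathbb B$ and $\mathbb B^*$, and $B_\delta(x):=x+\delta\mathbb B$. Finite products carry the maximum norm. For $E\subset X^*$, we write $\overline{\rm co}^*E$ for its weak\* closed convex hull and put $\sigma_E(h):=\sup_{x^*\in E}\langle x^*,h\rangle$. We use $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$. Countable sets may be finite. The symbol $\partial$ denotes the subdifferential of convex analysis.

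The Fréchet normal cone to $A$ at $x\in A$ is
$$N_A^F(x):=\Big\{x^*\in X^*\ \Big|\ \limsup_{A\ni v\to x}\frac{\langle x^*,v-x\rangle}{\|v-x\|}\le0\Big\}.$$
As in [9], we also work with an abstract normal cone $N$ on closed subsets of $X$. It is assumed to satisfy the following conditions.

**(N1)** $N_A(x)$ is a cone containing $0$. For convex $A$, it is the normal cone of convex analysis.

**(N2)** $N_{tA+b}(tx+b)=N_A(x)$ for all $t>0$ and $b\in X$.

**(N3)** Suppose a convex Lipschitz function $\psi:X^n\to\mathbb R$ has a local minimum at $w$ on a product $A_1\times\dots\times A_n$ of closed sets. Then, for any $\kappa>0$, there exist $z\in A_1\times\dots\times A_n$ and $w'\in X^n$, both within $\kappa$ of $w$, normals $z_i^*\in N_{A_i}(z_i)$, and $(w_i^*)\in\partial\psi(w')$ such that $\sum_i\|z_i^*+w_i^*\|<\kappa$.

These conditions hold for Clarke normals in every Banach space [19, Section 2.4]. They hold for Fréchet normals in Asplund spaces by the fuzzy sum rule [3, Theorem 2.33].

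From now on, $\mathbf\Omega=\{\Omega_i\}_{i\in I}$, $|I|>1$, is a collection of **closed** subsets of $X$, and $\bar x\in\bigcap_{i\in I}\Omega_i$.

**Definition 2.1** An *$\varepsilon$-selection* is a family $(x_i^*)_{i\in J}$, $\emptyset\ne J\subset I$, such that, for each $i\in J$,
$$\|x_i^*\|=1\quad\text{and}\quad x_i^*\in N_{\Omega_i}(x_i)\ \text{ for some }x_i\in\Omega_i\cap B_\varepsilon(\bar x).$$
It is *finite* or *countable* if $J$ is. If $N^F$ is used in place of $N$, we speak of a *Fréchet* $\varepsilon$-selection.

**Definition 2.2** At $\bar x$, the collection $\mathbf\Omega$ is

**(WE)** *wholly extremal* iff there is a $\rho>0$ such that, for any $\varepsilon>0$, some $a_i\in\varepsilon\mathbb B$ $(i\in I)$ satisfy $\bigcap_{i\in I}(\Omega_i-a_i)\cap B_\rho(\bar x)=\emptyset$;

**(MAS)** *multiscale approximately stationary* iff, for any $\varepsilon>0$, there exist $\omega_i\in\Omega_i\cap B_\varepsilon(\bar x)$, $\rho_i\in]0,\varepsilon[$ and $a_i\in\varepsilon\mathbb B$ $(i\in I)$ such that
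$$\bigcap_{i\in I}\Big(\frac{\Omega_i-\omega_i}{\rho_i}-a_i\Big)\cap\mathbb B=\emptyset;\tag{1}$$

**(WAS)** *wholly approximately stationary* iff (MAS) holds with all $\rho_i$ equal;

**(AS)** *approximately stationary* [9] iff (WAS) holds with the intersection in (1) taken over a finite subset of $I$, depending on $\varepsilon$.

Each of (WE) and (AS) implies (WAS), and (WAS) implies (MAS). The known criterion concerns (AS).

**Theorem 2.1** [9, Theorem 2.3] *Let $X$ be Asplund. Then (AS) holds if and only if, for any $\varepsilon>0$, there is a finite Fréchet $\varepsilon$-selection with $d(0,{\rm co}\{x_i^*\}_{i\in J})<\varepsilon$.*

**Definition 2.3** [16, 17] The space $X$ has *property (C)* iff every family of closed convex subsets of $X$ with empty intersection has a countable subfamily with empty intersection.

The qualitative form of our main result is as follows. It is contained in Corollary 4.4.1.

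**Theorem 2.2** *Let $X$ be an Asplund space with property (C). Then (MAS) holds if and only if, for any $\varepsilon>0$, there is a countable Fréchet $\varepsilon$-selection with*
$$d\big(0,\overline{\rm co}^*\{x_i^*\}_{i\in J}\big)<\varepsilon.$$
*Conversely, a Banach space in which this equivalence holds for all $\mathbf\Omega$ and $\bar x$ is Asplund and has property (C).*

We use the Ekeland variational principle [20] in the following form. Let $\phi$ be continuous and bounded below on a complete metric space. For any point $y$ and any $\beta>0$, there is a point $y_1$ which minimizes $\phi+\beta d(\cdot,y_1)$ and satisfies $\phi(y_1)+\beta d(y_1,y)\le\phi(y)$.

## 3 Finite Collections of Sets

Given a closed set $A$, a point $y\in X$ and numbers $r,\delta>0$, let $E_A(y,r,\delta)$ consist of all unit vectors $x^*$ for which there is a $z\in A$ with
$$x^*\in N_A(z),\qquad\|y-z\|<r+\delta,\qquad\langle x^*,y-z\rangle>r-\delta.\tag{2}$$
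The last inequality is an alignment condition of the kind introduced by Zheng and Ng [5]. Directly from (2),
$$E_A(y,r',\gamma)\subset E_A(u,r,\delta)\quad\text{if}\quad\|y-u\|+|r'-r|+\gamma\le\delta.\tag{3}$$

In this section, $J$ is finite, possibly empty, the sets $A_i$ $(i\in J)$ are nonempty and closed, and $d_i:=d(\cdot,A_i)$. The first statement follows the scheme of [9, Theorem 3.1 (ii)], with two convex terms added.

**Proposition 3.1** *Let $c:X\to\mathbb R$ be convex and Lipschitz. Let $g$ be either convex and Lipschitz or identically $-\infty$, with $\partial g:=\emptyset$ in the latter case. Put $\phi:=\max\{g,\max_{i\in J}d_i\}$. Suppose $y$ is a local minimizer of $\phi+c$ and $\phi(y)>0$.*

*Then, for any $\gamma>0$, there exist $J'\subset J$, $x_i^*\in E_{A_i}(y,\phi(y),\gamma)$ $(i\in J')$, $y'\in X$ and $c^*\in\partial c(y')$ such that*
$$d\Big(-c^*,\ {\rm co}\big(\{x_i^*\}_{i\in J'}\cup\partial g(y')\big)\Big)<\gamma.$$

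*Proof* Let $y$ minimize $\phi+c$ on $B_R(y)$, and take $\kappa\in]0,R[$. Below, $o(1)$ refers to $\kappa\downarrow0$. Put $A:=\prod_{i\in J}A_i$ and
$$\psi(v,w):=\max\Big\{g(v),\ \max_{i\in J}\|v-w_i\|\Big\}.$$
This function is convex and Lipschitz, and $\inf_{w\in A}\psi(v,w)=\phi(v)$. Choose $w^0\in A$ with $\psi(y,w^0)<\phi(y)+\kappa^2$.

The Ekeland principle gives a point $p$, within $\kappa$ of $(y,w^0)$, which minimizes $\psi+c+\kappa\|\cdot-p\|$ on $B_R(y)\times A$. It is a local minimizer on $X\times A$. Apply (N3), the equality $N_X=\{0\}$ and the convex sum rule. We obtain $z\in A$ within $2\kappa$ of $w^0$, a point $(y',w')$ within $2\kappa$ of $(y,w^0)$, and
$$z_i^*\in N_{A_i}(z_i),\qquad(v^*,(w_i^*))\in\partial\psi(y',w'),\qquad c^*\in\partial c(y')$$
such that
$$\|v^*+c^*\|+\sum_{i\in J}\|w_i^*+z_i^*\|<2\kappa.\tag{4}$$

We have $\psi(y',w')=\phi(y)+o(1)$, which is positive for small $\kappa$. The formula for the subdifferential of a finite maximum [21, Section 2.8] gives
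$$v^*=\mu q+\sum_{i\in J}\lambda_iu_i^*,\qquad w_i^*=-\lambda_iu_i^*,$$
where $\mu$ and the $\lambda_i$ are nonnegative and sum to $1$. Here $q\in\partial g(y')$ if $\mu>0$, and, if $\lambda_i>0$,
$$\|u_i^*\|=1,\qquad\langle u_i^*,y'-w_i'\rangle=\|y'-w_i'\|=\psi(y',w').$$

Let $J':=\{i\in J\mid\lambda_i>\sqrt\kappa\}$. For $i\in J'$, (4) gives $\|z_i^*/\lambda_i-u_i^*\|<2\sqrt\kappa$. For small $\kappa$, the vector $x_i^*:=z_i^*/\|z_i^*\|$ is therefore well defined, and $\|x_i^*-u_i^*\|<4\sqrt\kappa$. Since $\|(y-z_i)-(y'-w_i')\|\le6\kappa$, both $\|y-z_i\|$ and $\langle x_i^*,y-z_i\rangle$ equal $\phi(y)+o(1)$.

Finally, $\sum_{i\notin J'}\lambda_i\le|J|\sqrt\kappa$, and the subgradients of $g$ are uniformly bounded. Hence the convex combination
$$\frac{\mu q+\sum_{i\in J'}\lambda_ix_i^*}{\mu+\sum_{i\in J'}\lambda_i}$$
differs from $v^*$, and so from $-c^*$, by $o(1)$ in norm. It remains to take $\kappa$ small enough. □

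For the next two corollaries, fix $u\in X$ and positive numbers $r,\delta,\alpha,R$ such that $d_i(u)\le r$ for all $i\in J$ and
$$(\alpha+2)R<\min\{r,\delta\}.\tag{5}$$
Put $\ell:=r-\alpha R>0$ and $E_i:=E_{A_i}(u,r,\delta)$. By (3) and (5), for all sufficiently small $\gamma>0$,
$$E_{A_i}(y,r',\gamma)\subset E_i\quad\text{whenever }y\in B_R(u)\text{ and }r'\in[\ell,r+R].\tag{6}$$

The first corollary is a mean value inequality; cf. [22].

**Corollary 3.1.1** *Let $i\in J$, $b>0$ and $y,y+h\in B_R(u)$. If $\sigma_{E_i}(h)<-b$, then*
$$d_i(y+h)\le\max\{\ell,\ d_i(y)-b\}.$$

*Proof* Put $\varphi(\tau):=d_i(y+\tau h)$, and suppose $\varphi(1)>\max\{\ell,\varphi(0)-b\}$. Let $\tau_0$ be the largest $\tau\in[0,1]$ with $\varphi(\tau)\le\ell$, or $\tau_0:=0$ if there is none. In both cases, $\varphi\ge\ell$ on $[\tau_0,1]$ and $\varphi(\tau_0)+b\tau_0<\varphi(1)+b$. Thus $\varphi(\tau)+b\tau$ attains its minimum over $[\tau_0,1]$ at some $\tau_1<1$.

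Put $y_1:=y+\tau_1h$ and
$$c(v):=\inf_{\tau\ge0}\big(b\tau+\|v-y_1-\tau h\|\big).$$
The function $c$ is convex and Lipschitz, $c(y_1)=0$, and $c(v+h)\le c(v)+b$ for all $v$. Hence every subgradient $c^*$ of $c$ satisfies $\langle c^*,h\rangle\le b$.

If $\|v-y_1\|<b(1-\tau_1)$, the infimum defining $c(v)$ can be restricted to $\tau\le1-\tau_1$. For such $v$,
$$d_i(v)+c(v)\ge\min_{0\le\tau\le1-\tau_1}\big(\varphi(\tau_1+\tau)+b\tau\big)=d_i(y_1).$$
So $y_1$ is a local minimizer of $d_i+c$, and $d_i(y_1)\in[\ell,r+R]$.

Apply Proposition 3.1 to the single set $A_i$, with $g\equiv-\infty$. By (6), for every small $\gamma$, there are an $x^*\in E_i$ and a subgradient $c^*$ of $c$ with $\|x^*+c^*\|<\gamma$. Then $\langle x^*,h\rangle\ge-b-\gamma\|h\|$. This gives $\sigma_{E_i}(h)\ge-b$, a contradiction. □

**Corollary 3.1.2** *Let $L\subset\mathbb B^*$, possibly empty. Suppose*
$$d\Big(0,\overline{\rm co}^*\big(\{x_i^*\}_{i\in J'}\cup L\big)\Big)\ge\alpha\quad\text{for all }J'\subset J\text{ and }x_i^*\in E_i\ (i\in J').\tag{7}$$
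*Let $\beta\in]0,\alpha[$, $t>0$, $\|y-u\|+t\le R$ and $s\in[\ell+\beta t,r+R]$, and assume $d_i(y)\le s$ for all $i\in J$. Then there is an $h\in t\mathbb B$ such that*
$$\sigma_L(h)\le-\beta t\qquad\text{and}\qquad d_i(y+h)\le s-\beta t\quad(i\in J).$$

*Proof* Put $g:=s+\sigma_L(\cdot-y)$ and $\phi:=\max\{g,\max_{i\in J}d_i\}$. Then $\phi(y)\le s$, and all subgradients of $g$ belong to $\overline{\rm co}^*L$. If the conclusion fails, then $\phi>s-\beta t$ on $B_t(y)$.

Take $\beta'\in]\beta,\alpha[$. The Ekeland principle on $B_t(y)$ gives a minimizer $y_1$ of $\phi+\beta'\|\cdot-y_1\|$ with
$$\beta'\|y_1-y\|\le\phi(y)-\phi(y_1)<\beta t.$$
Thus $y_1$ is interior to $B_t(y)$, and $\phi(y_1)\in[\ell,r+R]$. Apply Proposition 3.1 at $y_1$ with $c:=\beta'\|\cdot-y_1\|$ and a small $\gamma<\alpha-\beta'$. Since $\|c^*\|\le\beta'$, its conclusion and (6) contradict (7). □

## 4 Infinite Collections of Sets

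### 4.1 Separation with a Residual Term

Given sets $E_i\subset\mathbb B^*$ $(i\in I)$, their *cluster set* $L$ consists of all $x^*$ such that every weak\* neighbourhood of $x^*$ meets $E_i$ for infinitely many $i$. It is weak\* compact, and it is empty if $I$ is finite. If $x_k^*\in E_{i_k}$ with pairwise distinct indices $i_k$, then the sequence $(x_k^*)$ has a weak\* cluster point, and every such point lies in $L$. Consequently,
$$\sigma_L(h)<b\quad\Longrightarrow\quad\{i\in I\mid\sigma_{E_i}(h)\ge b\}\text{ is finite}.\tag{8}$$

The next theorem holds in every Banach space.

**Theorem 4.1** *Let $A_i\subset X$ $(i\in I)$ be closed, $f:=\sup_{i\in I}d(\cdot,A_i)$, $0\le\beta<\alpha$ and $\delta>0$. Suppose $r:=f(u)\in]0,\infty[$ and $u$ is a local minimizer of $f+\beta\|\cdot-u\|$. Let $L$ be the cluster set of the sets $E_i:=E_{A_i}(u,r,\delta)$.*

*Then there exist a finite, possibly empty, set $J\subset I$ and $x_i^*\in E_i$ $(i\in J)$ such that*
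$$d\Big(0,\overline{\rm co}^*\big(\{x_i^*\}_{i\in J}\cup L\big)\Big)<\alpha.$$

The proof makes many short steps of bounded length. A step may increase finitely many of the distances, but those distances are controlled in all later steps. Each distance therefore suffers at most one uncontrolled step.

*Proof* Suppose the conclusion fails. Then (7) holds for every finite $J\subset I$. Choose $R>0$ satisfying (5) such that $u$ minimizes $f+\beta\|\cdot-u\|$ on $B_R(u)$. Write $d_i:=d(\cdot,A_i)$ and $\ell:=r-\alpha R$. Fix $\beta<\beta_1<\beta_2<\alpha$ and $n\in\mathbb N$ with
$$\frac{1+\beta_1}{n}<\min\{1,\beta_1-\beta\}.\tag{9}$$
Put
$$t:=R/n,\qquad r_k:=r-k\beta_1t,\qquad s_k:=r_k+(1+\beta_1)t.$$

For $k=0,\dots,n$, we construct points $y_k\in B_{kt}(u)$ and finite sets $J_k\subset I$ such that
$$d_i(y_k)\le s_k\quad(i\in J_k),\qquad d_i(y_k)\le r_k\quad(i\notin J_k).\tag{10}$$
Start with $y_0:=u$ and $J_0:=\emptyset$.

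Suppose (10) holds for some $k<n$. By (9), $s_k\le r+R$. Also, $s_k-\beta_2t\ge r-\alpha(k+1)t\ge\ell$. Corollary 3.1.2 gives an $h\in t\mathbb B$ such that
$$\sigma_L(h)\le-\beta_2t,\qquad d_i(y_k+h)\le s_k-\beta_2t\le s_{k+1}\quad(i\in J_k).$$
Define
$$y_{k+1}:=y_k+h,\qquad J_{k+1}:=J_k\cup\{i\in I\mid\sigma_{E_i}(h)\ge-\beta_1t\}.$$
The set $J_{k+1}$ is finite by (8). For $i\in J_{k+1}\setminus J_k$, we have
$$d_i(y_{k+1})\le r_k+t=s_{k+1}.$$
For $i\notin J_{k+1}$, Corollary 3.1.1 applied to $A_i$ gives
$$d_i(y_{k+1})\le\max\{\ell,r_k-\beta_1t\}=r_{k+1}.$$
This completes the induction.

By (9) and (10),
$$f(y_n)\le r-\beta_1R+(1+\beta_1)R/n<r-\beta R\le f(u)-\beta\|y_n-u\|.$$
This contradicts the choice of $R$. □

### 4.2 Countable Subsystems

Different points of $L$ may require different elements of the same set $E_i$. Property (C) resolves this conflict.

**Proposition 4.1** *Let $X$ have property (C), and let $L$ be the cluster set of sets $E_i\subset\mathbb B^*$ $(i\in I)$. For any $q\in\overline{\rm co}^*L$ and any finite $J_0\subset I$, there exist a countable set $J\subset I\setminus J_0$ and $x_i^*\in E_i$ $(i\in J)$ such that $q\in\overline{\rm co}^*\{x_i^*\}_{i\in J}$.*

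*Proof* By the separation theorem and scaling, for any $p\in X^*$ and nonempty $W\subset X^*$,
$$p\in\overline{\rm co}^*W\iff\text{for every }h\in X\text{ there is a }w\in W\text{ with }\langle w-p,h\rangle>-1.\tag{11}$$
Call a pair of countable sets $H\subset X$, $Z\subset L$ *determining for* $p$ if, for every $h\in X$, there is a $z\in Z$ such that
$$\langle w-p,h\rangle>-1\quad\text{for all }w\in L\text{ with }w|_H=z|_H.$$
Enlarging $H$ and $Z$ preserves this property.

*Step 1. Every $p\in L$ has a determining pair.* Suppose $p$ has none. Then, for all countable $H\subset X$ and $Z\subset L$, there is an $h\in X$ such that
$$\text{every }z\in Z\text{ agrees on }H\text{ with some }w\in L\text{ satisfying }\langle w-p,h\rangle\le-1.\tag{12}$$
We choose $h_\nu\in X$ $(\nu<\omega_1)$ recursively so that, for all $\xi\le\zeta\le\omega_1$, the weak\* compact set
$$G(\xi,\zeta):=\big\{w\in L\ \big|\ \langle w-p,h_\nu\rangle=0\ \ (\nu<\xi),\quad\langle w-p,h_\nu\rangle\le-1\ \ (\xi\le\nu<\zeta)\big\}$$
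is nonempty.

We always have $p\in G(\zeta,\zeta)$. If $\zeta$ is a limit ordinal and $\xi<\zeta$, then $G(\xi,\zeta)$ is the intersection of the decreasing family $G(\xi,\zeta')$, $\xi\le\zeta'<\zeta$. It is nonempty by compactness. To pass from $\zeta<\omega_1$ to $\zeta+1$, put $H:=\{h_\nu\}_{\nu<\zeta}$ and form $Z$ by choosing one point from each $G(\xi,\zeta)$, $\xi\le\zeta$. Take as $h_\zeta$ a vector satisfying (12). Then $G(\xi,\zeta+1)\ne\emptyset$ for all $\xi\le\zeta$.

Now consider the closed convex sets
$$C_\xi:=\overline{\rm co}\{h_\nu\mid\xi\le\nu<\omega_1\},\qquad\xi<\omega_1.$$
Any countably many of them have a common point. By property (C), some $h$ belongs to all of them. Since $h\in C_0$, there is a $\xi<\omega_1$ with $h\in\overline{\rm co}\{h_\nu\}_{\nu<\xi}$. For $w\in G(\xi,\omega_1)$, this gives $\langle w-p,h\rangle=0$. But $h\in C_\xi$ gives $\langle w-p,h\rangle\le-1$, a contradiction.

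*Step 2. Reduction to countably many points.* By (11), the closed convex sets
$$\{h\in X\mid\langle p-q,h\rangle\le-1\},\qquad p\in L,$$
have empty intersection. Property (C) and (11) give a countable $D\subset L$ with $q\in\overline{\rm co}^*D$. Taking unions in Step 1, we obtain a single pair $(H,Z)$ determining for every $p\in D$. We may write $H=\{v_1,v_2,\dots\}$.

*Step 3. The selection.* The set $Z\times\mathbb N$ is countable. By the definition of $L$, we can successively choose pairwise distinct indices $i(z,k)\in I\setminus J_0$ and vectors $x^*_{i(z,k)}\in E_{i(z,k)}$ with
$$|\langle x^*_{i(z,k)}-z,v_j\rangle|<1/k\qquad(j\le k).$$
Let $J$ be the set of these indices. For each $z\in Z$, let $w_z$ be a weak\* cluster point of $(x^*_{i(z,k)})_k$. Then $w_z\in L$ and $w_z|_H=z|_H$. The determining property and (11) yield
$$D\subset\overline{\rm co}^*\{w_z\}_{z\in Z}\subset\overline{\rm co}^*\{x_i^*\}_{i\in J}.$$
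Hence the last set contains $q$. □

**Theorem 4.2** *Under the assumptions of Theorem 4.1, suppose that $X$ has property (C) or $I$ is finite. Then there exist a nonempty countable set $J\subset I$ and $x_i^*\in E_{A_i}(u,r,\delta)$ $(i\in J)$ such that*
$$d\big(0,\overline{\rm co}^*\{x_i^*\}_{i\in J}\big)<\alpha.\tag{13}$$

*Proof* Theorem 4.1 gives a finite family $(x_i^*)_{i\in J_0}$ and a $y^*\in\overline{\rm co}^*(\{x_i^*\}_{i\in J_0}\cup L)$ with $\|y^*\|<\alpha$. If $L=\emptyset$, in particular if $I$ is finite, take $J:=J_0$.

Otherwise, the set ${\rm co}(\{x_i^*\}_{i\in J_0}\cup\overline{\rm co}^*L)$ is weak\* compact. So $y^*$ is a convex combination of the $x_i^*$ and some $q\in\overline{\rm co}^*L$. Add to the finite family the family provided by Proposition 4.1 for $q$ and $J_0$. □

### 4.3 Primal and Dual Constants

For sets $A_i$ containing $0$, put
$$\vartheta(\{A_i\}_{i\in I}):=\sup\Big\{r\ge0\ \Big|\ \bigcap_{i\in I}(A_i-a_i)\cap\mathbb B\ne\emptyset\ \text{ for all }a_i\in r\mathbb B\Big\}.$$
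Omitting the dependence on $\mathbf\Omega$ and $\bar x$, define the following constants in $[0,+\infty]$:
$$\theta_m:=\sup_{\varepsilon>0}\ \inf_{\substack{\omega_i\in\Omega_i\cap B_\varepsilon(\bar x)\\ \rho_i\in]0,\varepsilon[\ \ (i\in I)}}\vartheta\Big(\Big\{\frac{\Omega_i-\omega_i}{\rho_i}\Big\}_{i\in I}\Big),\tag{14}$$
$$\eta_c:=\sup_{\varepsilon>0}\ \inf_{\text{countable }\varepsilon\text{-selections}}d\big(0,\overline{\rm co}^*\{x_i^*\}_{i\in J}\big).\tag{15}$$
Let $\theta_w$ be defined by (14) with all $\rho_i$ equal. We write $\eta_c^F$ when Fréchet selections are used.

The constant $\hat\theta$ of [9] is obtained from $\theta_w$ by replacing $I$ with finite subsets and including these subsets in the infimum. The constant $\hat\eta$ of [9] is (15) with finite selections. Thus
$$\theta_m\le\theta_w\le\hat\theta,\qquad\eta_c\le\hat\eta.$$
Properties (MAS), (WAS) and (AS) mean that $\theta_m$, $\theta_w$ and $\hat\theta$, respectively, vanish.

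**Theorem 4.3** *Let $\mathbf\Omega$ be a collection of closed sets and $\bar x\in\bigcap_{i\in I}\Omega_i$.*

(i) $\theta_m\le\eta_c^F$.

(ii) *If $X$ has property (C) or $I$ is finite, then $\eta_c\le\theta_m$.*

*Proof* (i) We argue as in [9, Theorem 3.1 (i)], choosing a separate radius for each set. Let $\alpha>\eta_c^F$ and $\varepsilon>0$. There are a Fréchet $\varepsilon$-selection $(x_i^*)_{i\in J}$, with base points $\omega_i$, a vector $y^*\in\overline{\rm co}^*\{x_i^*\}_{i\in J}$ and a $\gamma>0$ such that $\|y^*\|<\alpha-2\gamma$.

For $i\in J$, the definition of a Fréchet normal gives a $\rho_i\in]0,\varepsilon[$ such that
$$\langle x_i^*,w\rangle\le\gamma\quad\text{for all }w\in\frac{\Omega_i-\omega_i}{\rho_i}\cap(1+\alpha)\mathbb B.$$
Choose $a_i\in\alpha\mathbb B$ with $\langle x_i^*,a_i\rangle\ge\alpha-\gamma$. For $i\notin J$, put $\omega_i:=\bar x$, $\rho_i:=\varepsilon/2$ and $a_i:=0$.

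A point $x$ of the intersection in (1) would satisfy $\langle x_i^*,x\rangle\le2\gamma-\alpha$ for all $i\in J$. Hence $\langle y^*,x\rangle\le2\gamma-\alpha<-\|y^*\|$, which is impossible for $x\in\mathbb B$. So (1) holds. Since $\varepsilon$ was arbitrary, $\theta_m\le\alpha$.

(ii) Let $\alpha>\theta_m$, $\varepsilon>0$ and $\varepsilon':=\varepsilon/(3+2\alpha)$. By (14), there exist $r_0\in]0,\alpha[$, $\omega_i\in\Omega_i\cap B_{\varepsilon'}(\bar x)$, $\rho_i\in]0,\varepsilon'[$ and $a_i\in r_0\mathbb B$ such that the closed sets
$$A_i:=\frac{\Omega_i-\omega_i}{\rho_i}-a_i$$
have no common point in $\mathbb B$. Put $f:=\sup_{i\in I}d(\cdot,A_i)$. Since $-a_i\in A_i$, we have $f(0)\le r_0$. The function $f$ is Lipschitz, and it is positive on $\mathbb B$.

Take $\beta\in]r_0,\alpha[$. The Ekeland principle gives a minimizer $u$ of $f+\beta\|\cdot-u\|$ with $f(u)+\beta\|u\|\le r_0$. Then $\|u\|<1$ and $0<f(u)<\alpha$. Theorem 4.2 with $\delta=1$ provides a countable set $J$ and unit normals $x_i^*\in N_{A_i}(z_i)$ satisfying (13), where $\|u-z_i\|<\alpha+1$.

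Put $x_i:=\omega_i+\rho_i(z_i+a_i)\in\Omega_i$. By (N2), $x_i^*\in N_{\Omega_i}(x_i)$. Moreover,
$$\|x_i-\bar x\|\le\varepsilon'+\varepsilon'(2+2\alpha)=\varepsilon.$$
Thus $(x_i^*)_{i\in J}$ is a countable $\varepsilon$-selection, and $\eta_c\le\alpha$. □

**Corollary 4.3.1** *Let $X$ be an Asplund space with property (C). Then $\theta_m=\eta_c^F$. If all the sets are convex, then also $\theta_w=\eta_c^F$.*

*Proof* The first assertion is Theorem 4.3 with $N=N^F$. If $\Omega_i$ is convex and $\rho_i<\varepsilon$, then
$$(\Omega_i-\omega_i)/\varepsilon\subset(\Omega_i-\omega_i)/\rho_i.$$
So the infimum defining $\theta_w$ at level $2\varepsilon$ does not exceed the one defining $\theta_m$ at level $\varepsilon$. Hence $\theta_w\le\theta_m$. □

**Remark 4.1** For a finite selection, the radii in the proof of (i) can be taken equal. For a finite subcollection, the proof of (ii) does not need property (C). These cases give back the inequalities $\hat\eta\le\hat\theta\le\hat\eta^F$ of [9, Theorem 4.3]. If $X$ is reflexive, the closure in (15) is superfluous by Mazur's theorem. In general it is essential, as Example 4.1 below shows.

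### 4.4 Necessity of the Assumptions

We use Pol's characterization [17, Theorem 3.4]: $X$ has property (C) if and only if every point of the weak\* closure of a set $A\subset\mathbb B^*$ belongs to $\overline{\rm co}^*D$ for some countable $D\subset A$.

**Theorem 4.4** *The following conditions are equivalent:*

(a) *$X$ has property (C);*

(b) *$\eta_c\le\theta_m$ for all $\mathbf\Omega$ and $\bar x$;*

(c) *$\eta_c=0$ for every wholly extremal collection of closed half-spaces.*

*Proof* Theorem 4.3 gives (a) ⇒ (b), and (b) ⇒ (c) is immediate.

Suppose (a) fails. By Pol's theorem, after a translation and a scaling, there is a set $I\subset\mathbb B^*$ whose weak\* closure contains $0$, while $0\notin\overline{\rm co}^*D$ for every countable $D\subset I$. There is then a $\delta>0$ such that
$$d(0,\overline{\rm co}^*D)>\delta\quad\text{for every countable }D\subset I.$$
Otherwise, a countable union of such sets would have $0$ in its weak\* closed convex hull. In particular, $\|p\|>\delta$ for all $p\in I$.

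Put $\Omega_p:=\{x\mid\langle p,x\rangle\le0\}$ $(p\in I)$ and $\bar x:=0$. Given $\varepsilon>0$, choose $a_p\in\varepsilon\mathbb B$ with $\langle p,a_p\rangle\ge\varepsilon\delta$. A common point $x$ of the sets $\Omega_p-a_p$ would satisfy $\langle p,x\rangle\le-\varepsilon\delta$ for all $p\in I$. This is impossible because $0$ is in the weak\* closure of $I$. So (WE) holds.

The only unit normal to $\Omega_p$ is $p/\|p\|$. Let $D\subset I$ be nonempty and countable. Separating $\overline{\rm co}^*D$ from $\delta\mathbb B^*$ gives a unit vector $h$ with $\langle p,h\rangle\ge\delta$ for all $p\in D$. Then $\langle p/\|p\|,h\rangle\ge\delta$ as well. Hence $\eta_c\ge\delta$, and (c) fails. □

**Corollary 4.4.1** *For a Banach space $X$, the following conditions are equivalent:*

(a) *$X$ is Asplund and has property (C);*

(b) *$\theta_m=\eta_c^F$ for all $\mathbf\Omega$ and $\bar x$;*

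(c) *$\eta_c^F=0$ for every wholly extremal collection of closed sets.*

*Proof* Corollary 4.3.1 gives (a) ⇒ (b), and (b) ⇒ (c) is immediate. Assume (c). The construction in Theorem 4.4 uses only (N1), which Fréchet normals satisfy in every space. Hence $X$ has property (C). For finite collections, (c) is the extremal principle with Fréchet normals. Its validity for all finite locally extremal collections of closed sets implies that $X$ is Asplund [2], [3, Theorem 2.20]. □

The next example shows that finite selections do not suffice and explains the individual scales in (14).

**Example 4.1** In $X=c_0$, take $\bar x=0$ and
$$\Omega_i:=\{x\mid x(i)=0\},\qquad\Omega_i':=\{x\mid i\,x(i)\in\mathbb Z\},\qquad i\in\mathbb N.$$
At every point of either set, the unit Fréchet normals are $\pm e_i^*\in\ell_1$. Both collections therefore have $\hat\eta^F=1$ and $\eta_c^F=0$.

The first collection is wholly extremal. Indeed, a common point of the sets $\Omega_i-\varepsilon e_i$ would have all coordinates equal to $-\varepsilon$. Theorem 2.2 detects this extremality, whereas Theorem 2.1 does not.

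For the second collection, $\theta_w\ge1$. To see this, note that $\Omega_i'-\omega_i=\Omega_i'$ for all $\omega_i\in\Omega_i'$. Given $\rho>0$ and $a_i\in\mathbb B$, let $x(i)$ be a number of least modulus with $x(i)+a_i(i)\in(i\rho)^{-1}\mathbb Z$. Then $|x(i)|\le\min\{1,(i\rho)^{-1}\}$. So $x$ belongs to $\mathbb B$ and to every $\Omega_i'/\rho-a_i$.

The two collections have the same Fréchet $\varepsilon$-selections for every $\varepsilon$, but only the first satisfies (WAS). Thus no condition on these selections alone can characterize (WAS) in $c_0$.

One may ask whether property (C) can be dropped if uncountable selections are allowed. Under the continuum hypothesis it cannot, even for a sequence of polyhedral cones in an Asplund space.

**Example 4.2** Assume the continuum hypothesis. Let $M$ be the union of disjoint sets $F_i$ with $|F_i|=i$, $i\in\mathbb N$. Call $S\subset M$ *large* if $|S\cap F_i|\to\infty$. List as $(\mu_i^\xi)_{i\in\mathbb N}$, $\xi<\omega_1$, all sequences whose $i$th term is a probability measure on $F_i$.

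We construct large sets $S_\xi$, decreasing modulo finite sets, such that $\mu_i^\xi(S_\xi)\to0$ as $i\to\infty$. At stage $\xi$, there is a large set $S$ contained modulo finite sets in all earlier ones. For $\xi=0$, take $S=M$. Otherwise, list the earlier sets in a sequence, with repetitions if necessary, and let $T_k$ be the intersection of the first $k$. Each $T_k$ is large. Choose $i_1<i_2<\dots$ with $|T_k\cap F_i|\ge k$ for $i\ge i_k$, and put
$$S:=\bigcup_k\ \bigcup_{i_k\le i<i_{k+1}}(T_k\cap F_i).$$
Let $n_i:=|S\cap F_i|$. Form $S_\xi$ by keeping in each $S\cap F_i$ the $\lfloor\sqrt{n_i}\rfloor$ points of smallest $\mu_i^\xi$-mass. Then $S_\xi$ is large, $S\setminus S_\xi$ is infinite, and $\mu_i^\xi(S_\xi)\le n_i^{-1/2}$ for large $i$.

Let $X\subset\ell_\infty(M)$ be the closed linear span of $c_0(M)$ and the functions $\chi_\xi:=\mathbf 1_{M\setminus S_\xi}$. For $\xi_1<\dots<\xi_n$, the norm of $\sum_kt_k\chi_{\xi_k}$ modulo $c_0(M)$ equals $\max_j|\sum_{k\ge j}t_k|$. This is also the norm of $\sum_kt_k\mathbf 1_{[0,\xi_k]}$ in $C[0,\omega_1]$. Hence $X/c_0(M)$ embeds isometrically in $C[0,\omega_1]$. The space $C(K)$ is Asplund for scattered compact $K$, and the Asplund property passes to closed subspaces and is a three-space property [23]. Therefore $X$ is Asplund.

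Put $\Omega_i:=\{x\in X\mid x\le0\text{ on }F_i\}$. Every element of the linear span above tends to zero along some $S_\xi$. By density, $\sup_Mx\ge0$ for all $x\in X$. So the sets $\Omega_i-\varepsilon\mathbf 1_{F_i}$ have no common point, and (WE) holds at $0$.

Every unit normal to $\Omega_i$ is a probability measure on $F_i$. Thus any selection is a subfamily of some $(\mu_i^\xi)_i$. Given $\gamma>0$, change $\chi_\xi$ to $1$ on finitely many sets $F_i$ to obtain an $h\in\mathbb B$ with $\langle\mu_i^\xi,h\rangle\ge1-\gamma$ for all $i$. Consequently, the weak\* closed convex hull of every selection is at distance $1$ from the origin.

## 5 Normals to Infinite Intersections

Let $\Omega:=\bigcap_{i\in I}\Omega_i$. The intersection rules in [9, Section 5] give finite sums of normals in Asplund spaces, but apply only to *Fréchet finitely normal* elements. These can form a proper subset of $N_\Omega^F(\bar x)$ even in $\mathbb R^2$ [9, Example 5.1]. With countable selections, no restriction on the normal is needed. As in [9], the proof adds one half-space to the collection.

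**Theorem 5.1** *Let $X$ have property (C), $x^*\in N_\Omega^F(\bar x)$ and $\|x^*\|=1$. For any $\varepsilon\in]0,1[$, there exist a countable $\varepsilon$-selection $(x_i^*)_{i\in J}$, a $y^*\in\overline{\rm co}^*\{x_i^*\}_{i\in J}$ and a $\lambda\in[0,1]$ such that*
$$\|\lambda x^*-(1-\lambda)y^*\|<\varepsilon.\tag{16}$$

*Proof* Assume $0\notin I$, and add the set $\Omega_0:=\{x\mid\langle x^*,x-\bar x\rangle\ge0\}$. Let $\gamma>0$. For all small $\rho>0$, we have $\langle x^*,w\rangle\le\gamma$ on $\mathbb B\cap\rho^{-1}(\Omega-\bar x)$. Choose $a_0\in2\gamma\mathbb B$ with $\langle x^*,a_0\rangle<-\gamma$. Then $\langle x^*,w\rangle>\gamma$ on $\rho^{-1}(\Omega_0-\bar x)-a_0$. Taking $a_i:=0$ for $i\in I$ shows that the enlarged collection satisfies (WAS).

By Theorem 4.3 (ii), it has a countable $\varepsilon$-selection whose weak\* closed convex hull contains an element of norm less than $\varepsilon$. The only unit normal to $\Omega_0$ is $-x^*$. Since $\varepsilon<1$, the selection involves a nonempty set $J$ of indices from $I$. The element therefore has the form $(1-\lambda)y^*-\lambda x^*$, as required. □

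**Corollary 5.1.1** *Let $X$ be an Asplund space with property (C), $0<\alpha<\theta_m$ and $x^*\in N_\Omega^F(\bar x)\setminus\{0\}$. For any $\varepsilon>0$, there exist a countable Fréchet $\varepsilon$-selection $(x_i^*)_{i\in J}$, a $y^*\in\overline{\rm co}^*\{x_i^*\}_{i\in J}$ and a $t\ge0$ such that*
$$\|x^*-ty^*\|<\varepsilon,\qquad t\le\frac{\|x^*\|+\varepsilon}{\alpha}.$$

*Proof* By Corollary 4.3.1, $\eta_c^F>\alpha$. Apply Theorem 5.1 with $N=N^F$ to $x^*/\|x^*\|$, using a small $\varepsilon'<\min\{\varepsilon,\alpha,1\}$. For sufficiently small $\varepsilon'$, (15) gives $\|y^*\|\ge\alpha$. Then (16) implies $\lambda>(1-\lambda)\alpha-\varepsilon'$, that is, $\lambda>(\alpha-\varepsilon')/(1+\alpha)$.

With $t:=\|x^*\|(1-\lambda)/\lambda$, we obtain
$$\|x^*-ty^*\|<\|x^*\|\frac{\varepsilon'(1+\alpha)}{\alpha-\varepsilon'}.$$
The right-hand side is less than $\varepsilon$ for small $\varepsilon'$. Finally, $t\alpha\le\|ty^*\|\le\|x^*\|+\varepsilon$. □

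## 6 Concluding Remarks

The primal-dual equality of [9] extends from finite subcollections to whole collections of closed sets, in the form $\theta_m=\eta_c^F$, exactly in Asplund spaces with property (C). In these spaces, the dual condition is also necessary for stationarity at a common scale. It is sufficient for that property when the sets are convex, but not in general.

Example 4.2 uses the continuum hypothesis, and we do not know whether such an example exists in ZFC. No other statement in the article needs an additional set-theoretic assumption.
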